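\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\title{Using mixtures of Naive Bayes as discriminative classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Naive Bayes can be used in a discriminative way: the prior of the label and its posteriors given single observations determine its posterior given all the observations, whatever their law. In this paper, we consider the case where each class is a mixture of Naive Bayes models, as in latent class models, single-topic text models, and diagonal Gaussian Mixture Models. With $M$ components in total and positive densities, we show that the label posteriors given $O(M\log M)$ observations determine the whole classifier. This bound depends neither on the number of observations nor on their spaces, it needs no rank or separation condition, and it is optimal up to the logarithm. Applying known identifiability results to this problem gives a bound of order $M^2$. More generally, a Logistic Regression with $K$ hidden units which is exact on all sets of $O((M+K)\log(M+K))$ observations is exact on every set. For homogeneous mixtures with $N$ labels, we obtain the exact threshold $2(M-N)+1$, which is also the generative one. In contrast, when each class is a Hidden Markov Model, the discriminative way can need quadratically longer sequences than the generative way. The main tool is a new splitting theorem for products of rank-one tensors.
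\end{abstract}

\section{Introduction}

A classification task asks for the posterior $p(x\mid y_{1:T})$ of a label $x$, in a set $\Lambda_X$ of $N\geq2$ values, given observations $y_{1:T}=(y_1,\dots,y_T)$. A generative model reaches it through the joint law, whereas a discriminative model leaves the law of the observations unspecified \cite{ng}. Azeraf, Monfrini and Pieczynski \cite{source} showed that the Naive Bayes fits both descriptions, since it satisfies
\begin{equation}
p(x\mid y_{1:T})\ \propto\ p(x)^{1-T}\prod_{t=1}^T p(x\mid y_t).
\label{eq:nb}
\end{equation}
This identity, also known in forecast aggregation \cite{bordley,babichenko}, says that classifiers trained on one observation at a time determine the full classifier. No density has to be modelled, so the features can be arbitrary. The authors of \cite{source} ask whether other popular generative models can be used in this way.

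Among the three generative models they name, the Naive Bayes is treated in \cite{source}, and the Hidden Markov Model (HMM) whose states are the labels in \cite{efb}. The third one is the Gaussian Mixture Model. There, the observations are independent only given a component, which is never seen, even in labelled data. The general conversion of \cite{deriving} applies, but it takes as input the posteriors of this hidden component. What supervised learning provides directly are the posteriors $p(x\mid y_S)$ of the \emph{label}, where $y_S=(y_t)_{t\in S}$. We call $S$ a \emph{window}, and we ask how large the windows must be for these posteriors to determine $p(x\mid y_{1:T})$.

The generative version of this question is well understood. A mixture of $M$ laws of independent and identically distributed observations is identified by $2M-1$ observations, and in general by no fewer \cite{teicher,rabani,vandermeulen}. A mixture of $M$ binary product laws is determined by its marginals of order $O(M)$ \cite{chen}, and the components of product mixtures can be recovered under rank or separation conditions \cite{allman,gordon}. All these results start from the law of $y_S$, which the posteriors do not determine. One can compare two posteriors by clearing the denominators, but this multiplies the components pairwise. Arguments that count terms, such as the splitting theorem of Lovitz and Petrov \cite{lovitz}, then give windows of order $M^2$. It is thus not clear whether ignoring the law of the observations has a quadratic cost.

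We present three contributions:
\begin{enumerate}
\item For a mixture of Naive Bayes with $M$ components and arbitrary positive densities, windows of size $O(M\log M)$ determine the classifier, for any $T$ (Theorem 1). The result also holds for an overparametrized discriminative model trained on these windows.
\item For homogeneous mixtures, used for texts of various lengths, the exact size is $2(M-N)+1$ (Theorem 2). The discriminative way then costs nothing in window size.
\item When each class is an HMM with $d$ states, the quadratic cost is real. Sequences of length $\Theta(d^2)$ are necessary and sufficient, whereas $2d-1$ suffices in the generative way (Theorem 3).
\end{enumerate}

The next section presents the mixture, its discriminative counterpart, and the main theorem. The third section deals with the homogeneous case, and the fourth with the HMM. We then conclude, and the appendix proves the splitting result on which the main theorem rests.

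\section{The mixture of Naive Bayes as a discriminative model}

\subsection{Mixture of Naive Bayes classifier and its discriminative counterpart}

Each $y_t$ takes its values in a $\sigma$-finite measure space $\Omega_t$. Integrals, densities, and equalities between functions refer to these measures, up to null sets.

A \emph{mixture of Naive Bayes} has a set $I$ of $M$ components, partitioned into nonempty sets $I_x$, $x\in\Lambda_X$. Component $i$ has a probability $\pi_i>0$ and strictly positive probability densities $a_i^t$ on $\Omega_t$. For each window $S\subseteq\{1,\dots,T\}$,
\begin{equation}
p(x,y_S)=\sum_{i\in I_x}\pi_i\prod_{t\in S}a_i^t(y_t).
\label{eq:mixture}
\end{equation}
Its oriented graph is given in figure \ref{fig:mixture}. The case $M=N$ is the Naive Bayes, and Gaussian densities give the Gaussian Mixture Model with diagonal covariances.

\begin{figure}[ht]
\centering
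\begin{tikzpicture}[every node/.style={circle,draw,minimum size=0.75cm,inner sep=0pt},>=stealth]
\node (u) at (0,0) {$i$};
\node (x) at (2.2,0) {$x$};
\draw[->] (u) -- (x);
\foreach \n/\pos in {1/-2.4,2/-0.8,3/0.8,4/2.4}{
  \node (y\n) at (\pos,-1.8) {$y_{\n}$};
  \draw[->] (u) -- (y\n);}
\end{tikzpicture}
\caption{Oriented graph of the mixture of Naive Bayes. The component $i$ is never observed.}
\label{fig:mixture}
\end{figure}

A \emph{Hidden Logistic Regression} has a set $J$ of $K$ units, partitioned into nonempty sets $J_x$. Unit $j$ has a weight $w_j>0$ and arbitrary measurable functions $b_j^t:\Omega_t\to(0,\infty)$. The model computes
\begin{equation}
q(x\mid y_S)=\frac{Q_x(y_S)}{\sum_{x'\in\Lambda_X}Q_{x'}(y_S)},
\qquad
Q_x(y_S)=\sum_{j\in J_x}w_j\prod_{t\in S}b_j^t(y_t).
\label{eq:hlr}
\end{equation}
It is a hidden conditional random field \cite{quattoni} with one hidden variable. The $b_j^t$ need not be normalized, nor even integrable, so $\log b_j^t$ can be any neural network applied to an embedding of $y_t$. For $K=N$ and affine $\log b_j^t$, it is the Logistic Regression.

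We say that $q$ is \emph{exact on $S$} if $q(x\mid y_S)=p(x\mid y_S)$ for every $x$. For $S=\emptyset$, this means that the priors agree. The choice $J_x=I_x$, $w_i=\pi_i$, $b_i^t(y_t)=p(i\mid y_t)/\pi_i$, which is \eqref{eq:nb} applied to the component, is exact on every window. The problem is that training on small windows could select other parameters, exact on these windows and wrong on larger ones.

\subsection{Products of components and units}

Comparing \eqref{eq:mixture} with \eqref{eq:hlr} leads to linear relations between the products $a_i^tb_j^t$. We first set the notations needed to study them.

Let $\mathcal F_t$ be the vector space of real measurable functions on $\Omega_t$. Given a finite set $R$ of positions, a \emph{point over $R$} is a tuple $z=(z^t)_{t\in R}$ with $z^t\in\mathcal F_t$. For a finite nonempty set $X$ of points and for $A\subseteq R$, we write:
\begin{itemize}
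\item $X|_A$ for the set of restrictions of these points to $A$;
\item $V(X)$ for the set of positions at which the points of $X$ do not all agree;
\item $Z_A(z)=\bigotimes_{t\in A}(1,z^t)\in\bigotimes_{t\in A}(\mathbb R\oplus\mathcal F_t)$, with $Z_\emptyset(z)=1$;
\item $R-t$ for $R\setminus\{t\}$.
\end{itemize}
A function $c:X\to\mathbb R$ is an \emph{$A$-relation} if $\sum_z c(z)Z_A(z)=0$. By Fubini's theorem, the algebraic tensor product of the $\mathcal F_t$ embeds in the functions on the product space. Expanding the tensors thus shows that $c$ is an $A$-relation if and only if
\begin{equation}
\sum_{z\in X}c(z)\prod_{t\in S}z^t(y_t)=0\qquad\text{for every }S\subseteq A.
\label{eq:relation}
\end{equation}

The set $X$ is \emph{inseparable} if it has no partition into two nonempty parts whose tensors $Z_R(z)$ span subspaces meeting only in $0$. This is connectedness in the sense of matroids. The maximal inseparable subsets, called \emph{blocks}, partition $X$, and their spans form a direct sum \cite[Chapter 4]{oxley}. An \emph{$A$-block} of $X$ is the preimage in $X$ of a block of $X|_A$. We use three elementary facts.
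\begin{itemize}
\item[(F1)] The restriction of an $A$-relation to an $A$-block is an $A$-relation, because of the direct sum.
\item[(F2)] If $t\notin V(Y)$, an $(R-t)$-relation supported on $Y$ is an $R$-relation, because the factor at $t$ is common to all its terms.
\item[(F3)] If $X$ is inseparable, so is $X|_A$ \cite[Proposition 5]{lovitz}. Indeed, two subspaces meeting only in $0$ still do so after being tensored with the same space.
\end{itemize}

A \emph{diagram} over $R$ is a finite simple bipartite graph, with at least one edge and no isolated vertex. Each left vertex $i$ holds positive probability densities $(a_i^t)_{t\in R}$, and each right vertex $j$ holds positive functions $(b_j^t)_{t\in R}$. The edge $ij$ \emph{carries} the point $(a_i^tb_j^t)_{t\in R}$. The diagram \emph{covers} $X$ if each point of $X$ is carried by some edge. Cancelling positive factors along paths gives a fourth fact.
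\begin{itemize}
\item[(F4)] If all the edges of a connected subgraph have the same value at position $t$, then its left vertices have the same $a^t$ and its right vertices have the same $b^t$.
\end{itemize}

If a diagram $G$ has $v$ vertices and $\gamma$ connected components, we set
\[
r(G)=v-\gamma,\qquad \mu(G)=v-2\gamma .
\]
A subgraph always means a nonempty set of edges with their ends. Adding an edge changes $(r,\mu)$ by $(1,0)$ if both ends are new, by $(1,1)$ if one end is new, by $(1,2)$ if it joins two components, and by $(0,0)$ otherwise. Hence $r$ and $\mu$ are monotone, and a subgraph missing a vertex has a strictly smaller $r$.

The next lemma is the only place where we use that the $a_i^t$ integrate to one. It allows one position to remove all the edges at a vertex, instead of a single edge.

\paragraph{Lemma 1.} Let $a$ be a positive probability density on $\Omega_t$, and let $b\neq b'$ be positive functions. Possibly after exchanging $b$ and $b'$, there is a linear form $h$ on $\mathbb R\oplus\mathcal F_t$ such that $h(1,ab)=1$, and $h(1,a'b')=0$ for every probability density $a'$.

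\paragraph{Proof.} Let $W_{b'}$ be the subspace of pairs $(s,u)$ such that $u/b'$ is integrable with integral $s$. It contains every $(1,a'b')$. Define $W_b$ likewise. If both $(1,ab)\in W_{b'}$ and $(1,ab')\in W_b$, then
\[
\int a\,\frac{(b-b')^2}{bb'}=\int a\Big(\frac b{b'}+\frac{b'}b-2\Big)=0,
\]
so $b=b'$, which is excluded. We may thus assume $(1,ab)\notin W_{b'}$, and we take $h$ vanishing on $W_{b'}$ with $h(1,ab)=1$. \qed

\medskip
We set $\varphi(u)=2u\log_2(2u)$ for $u\geq1$, and $\varphi(0)=0$. The splitting result is the following one. It is proved in the appendix.

\paragraph{Proposition 1.} Let $X$ be an inseparable set of at least two points, covered by a diagram $G$. Then
\[
|V(X)|\leq\varphi(\mu(G))+2r(G)-4 .
\]

For general rank-one tensors, the sharp bound is $|V(X)|\leq|X|-2$ \cite[Corollary 10]{lovitz}, which counts the edges of $G$. Up to a logarithm, Proposition 1 counts its vertices.

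\subsection{Determining $p(x\mid y_{1:T})$ from small windows}

We can now state the main result.

\paragraph{Theorem 1.} Let $p$ be a mixture of Naive Bayes with $M$ components, and $q$ a Hidden Logistic Regression with $K$ units. Set
\[
m=M+K-2N,\qquad k=\varphi(m)+3m+1 .
\]
If $q$ is exact on every window of size at most $k$, then it is exact on every window. In particular, $q(x\mid y_{1:T})=p(x\mid y_{1:T})$.

\paragraph{Proof.} For two labels $x\neq x'$, we set
\begin{equation}
F_S=p(x,y_S)\,Q_{x'}(y_S)-p(x',y_S)\,Q_x(y_S).
\label{eq:cross}
\end{equation}
The model $q$ is exact on $S$ if and only if $F_S=0$ for all pairs of labels. Fix a pair, and suppose that $R$ is an inclusion-minimal window with $F_R\neq0$. We have to show that $|R|\leq k$.

Let $G$ be the diagram over $R$ with edge set $(I_x\times J_{x'})\cup(I_{x'}\times J_x)$. It has two connected components. Each of the other $N-2$ labels uses at least one element of $I$ and one of $J$, so $G$ has at most $m+4$ vertices. Therefore
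\begin{equation}
\mu(G)\leq m,\qquad r(G)\leq m+2.
\label{eq:size}
\end{equation}
Expand \eqref{eq:cross} and collect the edges carrying the same point. By \eqref{eq:relation}, we get a function $c$ on the points carried by $G$ which is an $(R-t)$-relation for every $t\in R$, but not an $R$-relation. Among all the functions with these properties, we now take one with a minimal support $X$. We fix $z_0\in X$.

For $t\in R$, let $X_t$ be the $(R-t)$-block of $X$ containing $z_0$. We claim that $t\in V(X_t)$. Otherwise, by (F1) and (F2), the restriction of $c$ to $X_t$ would be an $R$-relation. Subtracting it from $c$ would preserve the above properties and reduce the support. Hence there is a point $z_t\in X_t$ which differs from $z_0$ at position $t$.

Choose edges $e_0$ and $e_t$ carrying $z_0$ and $z_t$. In the subgraph formed by all these edges, extend $e_0$ to a spanning forest $\{e_0\}\cup\{e_t:t\in D\}$. By \eqref{eq:size}, we can take $|D|\leq m+1$. No position $s\in R$ is constant on this forest. Indeed, both ends of $e_s$ lie in one tree, so (F4) would give $e_s$ the same value as $e_0$ at position $s$.

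If $D=R$, we are done. Otherwise, let $Y$ be the block of $X|_{R\setminus D}$ containing the restriction of $z_0$. For $t\in D$, the set $X_t|_{R\setminus D}$ is inseparable by (F3), so it lies in $Y$. Thus $Y$ contains the restrictions of all the points of the forest, and $V(Y)=R\setminus D$. Proposition 1 and \eqref{eq:size} give $|R\setminus D|\leq\varphi(m)+2m$. Therefore $|R|\leq\varphi(m)+3m+1$. \qed

\medskip
For $M=K=N$, we get $k=1$, in agreement with \eqref{eq:nb}. In general, Theorem 1 has two consequences.

First, the posteriors of any mixture \eqref{eq:mixture} have the form \eqref{eq:hlr}. So two mixtures with $M$ components and the same label posteriors on windows of size $O(M\log M)$ define the same classifier. Their observations can still have different laws: for example, one can append to each $y_t$ an independent noise with any positive density.

Second, suppose $|J_x|\geq|I_x|$ for each $x$, and train \eqref{eq:hlr} on masked inputs by minimizing
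\[
\sum_{|S|\leq k}\mathbb E_p\big[-\log q(x\mid y_S)\big].
\]
A model exact on all windows is available, after splitting some units if necessary. By Gibbs' inequality, every global minimizer is exact on the training windows. By Theorem 1, every global minimizer is then the Bayes classifier on the complete input, however large $T$ is.

\section{The homogeneous mixture: the exact size of the windows}

\subsection{Homogeneous classifiers}

The models \eqref{eq:mixture} and \eqref{eq:hlr} are \emph{homogeneous} when $\Omega_t$, $a_i^t=a_i$ and $b_j^t=b_j$ do not depend on $t$. They then apply to sequences of every length, and exactness on $S$ depends only on the length $|S|$. For $K=N$, this is the text classifier suggested in \cite{source}. For $M>N$, each class contains several topics.

\subsection{From short sequences to all lengths}

\paragraph{Theorem 2.} Let $p$ and $q$ be homogeneous, with $M$ components and $K$ units.
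\begin{enumerate}
\item If $q$ is exact for the lengths $0,1,\dots,M+K-2N+1$, then it is exact for every length.
\item For every $K=M\geq N$, this bound cannot be lowered, even if the observations are binary and $q$ is the posterior of another mixture.
\end{enumerate}

\paragraph{Proof.} We use points over a single position. We claim that if $c$ is a nonzero function whose support is covered by a diagram $G$, then
\begin{equation}
\sum_z c(z)\,(1,z)^{\otimes\ell}\neq0\qquad\text{for every }\ell\geq r(G)-1.
\label{eq:homogeneous}
\end{equation}
We argue by induction on $r(G)$. Deleting edges, we may assume that the edges correspond bijectively to the support. The claim is clear for one edge.

With at least two edges, we have $r(G)\geq2$ and $\ell\geq1$. There is a linear form $h$ such that $h(1,z)$ vanishes on all the edges at some vertex, but not on all the edges of $G$. Indeed, if a left vertex has two edges, they carry different points and Lemma 1 gives $h$. Otherwise each left vertex has one edge, and any $h$ vanishing at one point and not at another will do. Apply $h$ to one factor of the tensor in \eqref{eq:homogeneous}. We get the tensor of order $\ell-1$ with coefficients $c(z)h(1,z)$. These are not all zero, and their support is covered by a subgraph missing a vertex. By induction this tensor is nonzero, which proves the claim.

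Now fix two labels, and collect equal products $a_ib_j$ in \eqref{eq:cross}, with coefficients $c$. Let $m=M+K-2N$. By \eqref{eq:relation}, exactness up to length $m+1$ gives $\sum_zc(z)(1,z)^{\otimes(m+1)}=0$. By \eqref{eq:size} and \eqref{eq:homogeneous}, $c=0$. So \eqref{eq:cross} vanishes for every length, which proves the first point.

For the second point, we use the classical moment-matching example for binomial mixtures \cite{teicher,vandermeulen}. Here $m=2(M-N)$. For $0\leq l\leq m+1$, consider independent Bernoulli observations with parameter $\theta_l=(l+1)/(m+3)$, and give this component the weight $2^{-m}\binom{m+1}{l}$. The first class of one model consists of the components with $l$ even, and the first class of the other model consists of those with $l$ odd. In both models, the prior is uniform and each other class has one component, with parameter $1/2$. Each model has $m/2+N=M$ components.

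The finite difference $\sum_l(-1)^l\binom{m+1}{l}g(\theta_l)$ vanishes for every polynomial $g$ of degree at most $m$, but not for $g(\theta)=\theta^{m+1}$. So the models agree up to length $m$. On the sequence of $m+1$ ones, their likelihoods differ for the first class only, and hence their posteriors differ. \qed

\medskip
The threshold $2(M-N)+1$ is the one needed to identify a class with $M-N+1$ components from the law of its observations \cite{vandermeulen}. The example also applies to Theorem 1, whose bound for $K=M$ is therefore optimal up to a factor $O(\log M)$.

\section{The HMM: a model for which the discriminative way needs longer sequences}

\subsection{HMM classifier}

We now classify a whole sequence with one HMM for each class, as in isolated word recognition:
\[
p(x,y_{1:T})=p(x)\,P_x(y_{1:T}).
\]
Here $p(x)>0$, and $P_x$ is a stationary HMM with at most $d$ states, on a finite alphabet, giving each sequence a positive probability. Unlike in \cite{efb}, the states are not the labels. They play the role of the components of the previous sections. It is classical that, among such models, $P_x$ is determined by the sequences of length $2d-1$ \cite{paz}.

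\subsection{A quadratic length}

The first point below is a direct application of the classical argument. The second one shows that its order cannot be improved.

\paragraph{Theorem 3.}
\begin{enumerate}
\item Two such classifiers whose posteriors agree on all sequences of length less than $2d^2$ have the same posteriors on all sequences.
\item For every integer $s\geq2$, there are two such classifiers, with two labels, three letters, and irreducible aperiodic chains of $d=4s+6$ states, whose posteriors agree up to length $s(s+1)+1$ and differ at length $s(s+1)+2$.
\end{enumerate}

\paragraph{Proof.} Consider a function $\alpha A_{y_1}\cdots A_{y_T}\beta$, with square matrices of size $n$. The span of the row vectors $\alpha A_{y_1}\cdots A_{y_T}$ with $T\leq\ell$ increases with $\ell$, and it is constant after its first repetition. So the function is zero as soon as it vanishes on the lengths less than $n$. Each $P_x$ has this form with $n=d$. By Kronecker products and a direct sum, the difference $p(x,\cdot)p'(x',\cdot)-p(x',\cdot)p'(x,\cdot)$ for two classifiers $p,p'$ has this form with $n=2d^2$. This proves the first point.

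For the second point, the alphabet is $\{0,+1,-1\}$, and the nonzero letters are called markers. We define three laws for the number $n\geq0$ of zeros between consecutive markers:
\begin{itemize}
\item $g_0(n)=2^{-n-1}$;
\item $g_1(n)=2^{-n/s}$ if $n$ is a positive multiple of $s$, and $0$ otherwise;
\item $g_2(n)=2^{-n/(s+1)}$ if $n$ is a positive multiple of $s+1$, and $0$ otherwise.
\end{itemize}
Let $\theta\in\{0,1\}$ index the two classifiers, and let the label $x\in\{0,1\}$ be uniform. After a marker $\sigma$, the process writes $n$ zeros and then the marker $\varepsilon\sigma$, where $\varepsilon=\pm1$, with probability
\[
\kappa_{x\theta}(n,\varepsilon)=\frac16\Big[g_0(n)+g_1(n)\Big(1+\frac{x\varepsilon}2\Big)+g_2(n)\Big(1+\frac{\theta\varepsilon}2\Big)\Big].
\]

This process is an HMM. For each $\sigma$, take one state writing $\sigma$, and three cycles, of $1$, $s$ and $s+1$ states, writing $0$. From the marker state, enter these cycles with probabilities $1/6$, $1/3$ and $1/3$, and otherwise move to a uniformly chosen marker state. At the end of each turn of a cycle, leave it with probability $1/2$. On leaving, move to the marker state $\varepsilon\sigma$ with probability $\frac12$, $\frac12(1+\frac{x\varepsilon}2)$ or $\frac12(1+\frac{\theta\varepsilon}2)$, according to the cycle. This chain is irreducible and aperiodic, and it has $4s+6$ states.

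Under the stationary law, the positions of the markers form a renewal process with gap law $g=(g_0+g_1+g_2)/3>0$, whatever $x$ and $\theta$. Given these positions, the first observed sign is uniform by symmetry. The successive sign ratios $\varepsilon$ are independent, with probabilities $\kappa_{x\theta}(n,\varepsilon)/g(n)>0$. So every sequence has a positive probability, and its posterior odds are the product, over its pairs of consecutive markers, of
\[
\frac{\kappa_{1\theta}(n,\varepsilon)}{\kappa_{0\theta}(n,\varepsilon)}
=1+\frac{\varepsilon g_1(n)/2}{g_0(n)+g_1(n)+g_2(n)(1+\theta\varepsilon/2)} .
\]
This ratio depends on $\theta$ exactly when $g_1(n)g_2(n)\neq0$, that is, when $n$ is a positive multiple of $s(s+1)$. The two classifiers thus first disagree on two markers separated by $s(s+1)$ zeros. \qed

\section{Conclusion}

This paper shows that mixtures of Naive Bayes can be used in a discriminative way. Their label posteriors on small windows determine the whole classifier, without the law of the observations and without access to the components. The window size is within a logarithmic factor of the generative one, and equal to it for homogeneous models. This is not a general property of models with hidden variables, since HMM classifiers can need a quadratic length.

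Two questions remain open. We do not know whether the bound $M+K-2N+1$ holds without homogeneity. Moreover, our results concern exact posteriors. They give neither an error bound for estimated posteriors nor an efficient algorithm for fitting \eqref{eq:hlr}, and a quantitative version would be a natural continuation.

\begin{thebibliography}{99}

\bibitem{ng} A. Y. Ng and M. I. Jordan. On discriminative vs.\ generative classifiers: A comparison of logistic regression and naive Bayes. In \emph{Advances in Neural Information Processing Systems 14}, 2002.

\bibitem{source} E. Azeraf, E. Monfrini, and W. Pieczynski. Using the Naive Bayes as a discriminative classifier. arXiv:2012.13572, 2020.

\bibitem{bordley} R. F. Bordley. A multiplicative formula for aggregating probability assessments. \emph{Management Science}, 28, 1982.

\bibitem{babichenko} Y. Babichenko and D. Garber. Learning of optimal forecast aggregation in partial evidence environments. arXiv:1802.07107, 2018.

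\bibitem{efb} E. Azeraf, E. Monfrini, E. Vignon, and W. Pieczynski. Hidden Markov chains, entropic forward-backward, and part-of-speech tagging. arXiv:2005.10629, 2020.

\bibitem{deriving} E. Azeraf, E. Monfrini, and W. Pieczynski. Deriving discriminative classifiers from generative models. arXiv:2201.00844, 2022.

\bibitem{teicher} H. Teicher. Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 34, 1963.

\bibitem{rabani} Y. Rabani, L. J. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In \emph{Innovations in Theoretical Computer Science}, 2014.

\bibitem{vandermeulen} R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics}, 47, 2019. arXiv:1607.00071.

\bibitem{chen} S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In \emph{Symposium on Theory of Computing}, 2019. arXiv:1803.06521.

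\bibitem{allman} E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 37, 2009.

\bibitem{gordon} S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993, 2023.

\bibitem{lovitz} B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.

\bibitem{quattoni} A. Quattoni, S. Wang, L.-P. Morency, M. Collins, and T. Darrell. Hidden conditional random fields. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 29, 2007.

\bibitem{oxley} J. G. Oxley. \emph{Matroid Theory}. Oxford University Press, 2006.

\bibitem{paz} A. Paz. \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.

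\end{thebibliography}

\section*{Appendix}

In this appendix, we prove Proposition 1. The induction of Theorem 2 does not apply directly. Without homogeneity, the position spent on removing a vertex may be the only one that distinguishes the remaining points, and their coefficients may then cancel. We avoid this by grouping the points into clusters, and by spending a position which is constant on the cluster we keep.

We use the following notations:
\begin{itemize}
\item $\Psi(G)=\varphi(\mu(G))+2r(G)-3$ is the \emph{weight} of a diagram $G$;
\item $\Psi(X)$ is the least weight of a diagram covering $X$.
\end{itemize}
All the sets considered are covered by some diagram. The minimum exists because only finitely many weights lie below any bound. Passing to a subset of the points, or restricting to a subset of the positions, does not increase $\Psi(X)$. If $|X|\geq2$, a covering diagram has $r\geq2$, so $\Psi(X)\geq1$.

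\subsection*{A. The weight of a union}

\paragraph{Lemma 2.} Let $X_1$ and $X_2$ be nonempty sets of points over $R$. Possibly after exchanging them,
\[
\Psi(X_1)+\Psi\big(X_2|_{R\setminus V(X_1)}\big)\leq\Psi(X_1\cup X_2)-1 .
\]

\paragraph{Proof.} We first show that, for nonnegative integers $u,v,w$ with $v\leq w$ and $v\leq2u$,
\begin{equation}
\varphi(u+w)\geq\varphi(u)+\varphi(v)+2w .
\label{eq:phi}
\end{equation}
Each increment of $\varphi$ is at least $2$, so it suffices to take $w=v$. The case $v=0$ is clear. Otherwise, with $\rho=u/v\geq1/2$,
\[
\varphi(u+v)-\varphi(u)-\varphi(v)=2v\big[\rho\log_2(1+1/\rho)+\log_2(1+\rho)\big].
\]
The bracket increases with $\rho$ and exceeds $1$ at $\rho=1/2$. This proves \eqref{eq:phi}.

Let $G$ be a diagram of least weight covering $X_1\cup X_2$. Let $G_1$ and $G_2$ consist of the edges carrying a point of $X_1$ and of $X_2$, respectively. We may assume $G=G_1\cup G_2$, and $\mu(G_2)\leq\mu(G_1)=:u$. Set $A=R\setminus V(X_1)$, and let $\gamma=r(G_1)-u$ be the number of connected components of $G_1$.

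In each connected component of $G_1$, identify all the left vertices, and identify all the right vertices. Then merge parallel edges. By (F4), this turns $G$ into a diagram $\bar G$ over $A$. We have made $u$ identifications of two vertices, each within a connected component of $G$. Hence
\begin{equation}
\mu(G)=u+w,\qquad r(G)=u+r(\bar G),\qquad\text{where }w=\mu(\bar G).
\label{eq:quotient}
\end{equation}

The image of $G_1$ is a matching $P$ of $\gamma$ edges, all carrying the same point over $A$. Let $H$ be the image of $G_2$, in which we keep only one of the edges belonging to $P$, if there are any. Then $H$ covers $X_2|_A$. Set $v=\mu(H)$. Since $H$ is a subgraph of $\bar G$, we have $v\leq w$. An identification involving two vertices of the current image of $G_2$ removes one vertex and at most one connected component from it, so it increases its $\mu$ by at most one. The other identifications leave its $\mu$ unchanged. Hence $v\leq\mu(G_2)+u\leq2u$, and \eqref{eq:phi} gives
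\begin{equation}
\varphi(\mu(G))\geq\varphi(\mu(G_1))+\varphi(\mu(H))+2w .
\label{eq:mu}
\end{equation}

A connected component of $\bar G$ with $n\geq3$ vertices contains at most $\lfloor n/2\rfloor\leq n-2$ edges of $P$, and $w$ is the sum of these numbers $n-2$. So at least $\gamma-w$ edges of $P$ are whole connected components of $\bar G$. At most one of them is in $H$. Therefore $r(\bar G)\geq r(H)+\gamma-w-1$, and by \eqref{eq:quotient},
\begin{equation}
r(G)\geq r(G_1)+r(H)-w-1 .
\label{eq:rank}
\end{equation}
Adding twice \eqref{eq:rank} to \eqref{eq:mu} gives $\Psi(G)\geq\Psi(G_1)+\Psi(H)+1$, and the lemma follows. \qed

\subsection*{B. Proof of Proposition 1}

By (F3), we may restrict the points to $V(X)$. It is thus enough to prove the following statement:
\begin{center}
if $X$ is inseparable over $R\neq\emptyset$ and $V(X)=R$, then $|R|\leq\Psi(X)-1$.
\end{center}
We argue by induction on $|R|$. Assume the statement for all smaller nonempty sets of positions, and suppose that
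\begin{equation}
|R|>\Psi(X)-1 .
\label{eq:contra}
\end{equation}
Fix a diagram $G$ of least weight covering $X$. Deleting edges, we may identify its edges with the points of $X$.

We call a nonempty set $Y\subseteq X$ \emph{light} if $V(Y)\neq R$ and
\begin{equation}
|A|\leq\Psi(Y|_A)\qquad\text{for every nonempty }A\subseteq V(Y).
\label{eq:light}
\end{equation}
Singletons are light, and $X$ is not.

\paragraph{Step 1.} \emph{If $Y\subseteq X$ misses a vertex of $G$, and $Y|_{R-t}$ is inseparable for some $t\in R$, then $Y$ is light.}

Let $A\subseteq V(Y)$ be nonempty. If $A=\{t\}$, then $Y|_A$ has at least two points, and \eqref{eq:light} holds. Otherwise, $Y|_{A-t}$ is inseparable by (F3), and it varies at every position of the nonempty set $A-t$. The induction hypothesis gives
\[
|A|\leq|A-t|+1\leq\Psi(Y|_{A-t})\leq\Psi(Y|_A).
\]
This proves \eqref{eq:light}. Since $Y$ misses a vertex, $\Psi(Y)\leq\Psi(X)-2$. If $V(Y)$ were equal to $R$, then \eqref{eq:light} would contradict \eqref{eq:contra}.

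\paragraph{Step 2.} \emph{If $Y_1$ and $Y_2$ are light, and $V(Y_1\cup Y_2)=V(Y_1)\cup V(Y_2)$, then $Y=Y_1\cup Y_2$ is light.}

Let $A\subseteq V(Y)$ be nonempty. If $A$ is contained in $V(Y_1)$ or in $V(Y_2)$, then \eqref{eq:light} follows from the monotonicity of $\Psi$. Otherwise, apply Lemma 2 to $Y_1|_A$ and $Y_2|_A$, exchanging the indices if needed. The sets $A\cap V(Y_1)$ and $A\setminus V(Y_1)\subseteq V(Y_2)$ are nonempty, so
\[
|A|=|A\cap V(Y_1)|+|A\setminus V(Y_1)|
\leq\Psi(Y_1|_A)+\Psi\big(Y_2|_{A\setminus V(Y_1)}\big)
\leq\Psi(Y|_A)-1 .
\]
This proves \eqref{eq:light}. If $V(Y)$ were equal to $R$, then $A=R$ would fall in the second case, since $Y_1$ and $Y_2$ are light. We would get $|R|\leq\Psi(X)-1$, contradicting \eqref{eq:contra}.

\medskip
We call \emph{clusters} the maximal light sets. By Step 2, for any two distinct clusters, there is a position which is constant on each of them and takes different values on the two. We say that this position \emph{separates} them. In particular, the clusters are disjoint. They cover $X$, and there are at least two of them.

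\paragraph{Step 3.} \emph{There are a cluster $Y$, a position $t\notin V(Y)$, and a linear form $h$ on $\mathbb R\oplus\mathcal F_t$, such that $h(1,z^t)=1$ on $Y$, and $h(1,z^t)=0$ on all the edges at some vertex of $G$.}

Suppose first that a left vertex $i$ has edges $ij$ and $ij'$ in different clusters. Let $t$ separate these clusters, so that $b_j^t\neq b_{j'}^t$. After exchanging $j$ and $j'$ if needed, Lemma 1 gives a form equal to $1$ on the edge $ij$ and to $0$ on all the edges at $j'$. We take for $Y$ the cluster of $ij$.

Otherwise, all the edges at any given left vertex lie in one cluster. Take two clusters $Y,Y'$ and a position $t$ separating them. The two corresponding vectors $(1,z^t)$ are linearly independent, so some form equals $1$ on $Y$ and $0$ on $Y'$. It vanishes on all the edges at any left vertex of $Y'$.

\paragraph{Step 4.} \emph{The cluster $Y$ splits off from $X$.}

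Let $X'=\{z\in X: h(1,z^t)\neq0\}$. This set contains $Y$ and misses a vertex of $G$. By Step 1, each $(R-t)$-block of $X'$ is light, so it lies in a single cluster. Hence $Y$ is a union of $(R-t)$-blocks of $X'$.

Let $c$ be any $R$-relation on $X$. Applying $h$ to the factor at $t$ shows that $z\mapsto c(z)h(1,z^t)$ is an $(R-t)$-relation on $X'$. By (F1), so is its restriction to $Y$, which is the restriction of $c$ to $Y$. By (F2), this restriction is an $R$-relation.

Thus every linear relation between the tensors $Z_R(z)$, $z\in X$, restricts to a relation on $Y$. The spans of $Y$ and of the nonempty set $X\setminus Y$ therefore meet only in $0$. This contradicts the inseparability of $X$, and ends the proof. \qed

\end{document}
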